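# What Learned Robust PCA Learns: Spline Scores and a Sharp Depth Law under Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learned Robust PCA (LRPCA) trains one threshold and one step size per layer. We determine what this training achieves when the data contain dense noise as well as random outliers. In high dimension, a $K$-layer network behaves like an estimator whose influence function is a linear spline with the thresholds as knots, and training fits this spline to the score function of the noise. The optimal error exceeds the Cramér–Rao bound by $(C_f+o(1))K^{-4}$ per degree of freedom, with an explicit constant, and the optimal thresholds have an explicit limiting density. Neither the exponent nor the constant can be improved by any adaptive algorithm built from $K$ thresholding steps and a nearly linear number of matrix–vector products. Step sizes in $[0,1]$ can lose an arbitrarily large factor at every depth, and two long steps remove this loss.

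## 1 Introduction

Robust principal component analysis (RPCA) estimates a low-rank matrix from corrupted entries. Cai, Liu and Yin [1] unfolded scaled gradient descent [2] with soft-thresholding into a trainable network, LRPCA. They proved that suitable parameters give linear convergence when the corruption is sparse.

The data to which such networks are applied, such as video and ultrasound, also carry noise in every entry. Exact recovery is then impossible, and the training loss measures statistical accuracy. We study the model
$$Y=X_\star+N\in\mathbb R^{n\times n},$$
where $X_\star$ has rank $r$ and the entries of $N$ are independent with an even density $f$. The density describes noise and outliers together. A running example is
$$f=(1-\alpha)\,\mathcal N(0,1)+\alpha\,\mathcal N(0,\lambda^2),\qquad 0<\alpha<1,\quad \lambda\text{ large}.\tag{1}$$

Each LRPCA layer is a gradient step on a Huber loss. One might therefore expect training merely to select a good Huber loss and minimize it quickly. We show that it does more by answering two questions: *"What is the smallest error that $K$ trained layers can reach, and which thresholds reach it?"* and *"Could a richer network do better with the same number of thresholding steps?"*

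**Related work.** The guarantee in [1] concerns convergence speed, and the method was extended to missing entries in [3]. Noisy RPCA and robust low-rank estimation have order-optimal error bounds with unspecified constants [4, 5]. Montanari, Ruan and Yan [6] attain the Fisher-information constant in operator norm, for weak signals, by applying an estimated score function to $Y$. Feng et al. [7] find the best convex loss for linear regression. What unfolded networks can learn has been studied for the Lasso [8] and for quadratic models [9]. Lower bounds for matrix–vector algorithms are known in Gaussian and first-order settings [10, 11]. To our knowledge, neither the optimal finite-depth error of LRPCA nor a lower bound in terms of the number of thresholding steps was known.

Several ideas that we use are classical:

- the link between soft-thresholding and Huber's loss [12, 13];
- one-step estimation [14] and spline approximation of scores [15];
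- efficient combination of simple estimators [16];
- the asymptotics of free-knot splines [17].

**Contribution.**

1. We compute the limiting loss of LRPCA, uniformly over its parameters, for growing rank and any condition number (Theorem 1).
2. We solve the limiting training problem. This gives the $K^{-4}$ law and the distribution of the optimal thresholds (Theorem 2).
3. We prove a matching lower bound for a class of algorithms that allows momentum, learned weight matrices, hard thresholding and data-dependent parameters (Theorem 3).
4. We show that step sizes in $[0,1]$, which include the range $[\frac14,\frac89]$ analyzed in [1], are in general statistically inefficient (Theorem 4).

**Notation.** Scalar functions act entrywise, and $\circ$ is the entrywise product. The norms $\|\cdot\|_2$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_\infty$ are the spectral, Frobenius and largest-entry norms. For $\zeta\in[0,\infty]$, let $c_\zeta(x)=\max\{-\zeta,\min\{x,\zeta\}\}$, so that soft-thresholding is $\mathcal S_\zeta(x)=x-c_\zeta(x)$. With $\xi\sim f$, put
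$$h(\zeta)=\mathbb P(|\xi|\le\zeta),\qquad \langle\psi,\chi\rangle_f=\mathbb E\,\psi(\xi)\chi(\xi).$$
Let $X_\star=U\Sigma V^\top$ be a compact SVD, with smallest singular value $\sigma_r$. Set $P=UU^\top$ and $Q=VV^\top$. The map $\mathcal P(M)=PM+MQ-PMQ$ is the orthogonal projection onto the tangent space $T$, whose dimension is $d=r(2n-r)$.

## 2 The network and its guarantees

We start LRPCA from $S_0=0$, so that $X_0=L_0R_0^\top$ is the best rank-$r$ approximation of $Y$. Given parameters $\Theta=(\zeta_k,\eta_k)_{k=1}^K$, layer $k$ computes
$$\begin{aligned}
G_k&=Y-X_{k-1}-\mathcal S_{\zeta_k}(Y-X_{k-1})=c_{\zeta_k}(Y-X_{k-1}),\\
L_k&=L_{k-1}+\eta_kG_kR_{k-1}(R_{k-1}^\top R_{k-1})^{-1},\\
R_k&=R_{k-1}+\eta_kG_k^\top L_{k-1}(L_{k-1}^\top L_{k-1})^{-1},\qquad X_k=L_kR_k^\top .
\end{aligned}$$

**Influence function.** To the parameters $\Theta$ we attach scalar functions and a risk:
$$\psi_0(x)=x,\qquad \psi_k=(1-\eta_kh(\zeta_k))\,\psi_{k-1}+\eta_kc_{\zeta_k},\qquad \mathcal R(\Theta)=\|\psi_K\|_f^2.\tag{2}$$

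**Competing methods.** A *thresholding method of order $(K,q)$* accesses $Y$ through two operations, performed in any order.

- At most $K$ times, it chooses a threshold and a matrix $Z$ of rank at most $q$. The soft- or hard-thresholded version of $Y-Z$ is then formed and stored.
- At most $q$ times, it chooses a vector and receives its left or right product with $Y$ or with a stored matrix.

Every choice, and the output, may be any measurable function of the earlier answers and a random seed. Arithmetic is exact.

LRPCA with arbitrary parameters has order $(K,O(r\log n))$ for fixed $K$, if its SVD is computed by $O(\log n)$ rounds of subspace iteration. A thresholded initialization adds one to $K$.

**Limitations.** The density $f$ is fixed as $n\to\infty$, so adversarial outliers and outliers growing with $n$ are not covered. The limits hold in probability. The upper and lower bounds on the excess risk match to leading order in $K$, and we do not claim that they agree for each $K$.

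### 2.1 Theoretical results

**Assumption 1 (low-rank component).** The rows of $U$ and $V$ have norm at most $\sqrt{\mu r/n}$. As $n\to\infty$, $\mu r\log n=o(n)$ and $\sigma_r/\sqrt d\to\infty$.

**Assumption 2 (noise and outliers).** The density $f$ is even, positive and $C^3$, and $f(x)=O(|x|^{-5-\delta})$ for some $\delta>0$. The score $s=-f'/f$ has a bounded second derivative.

Assumption 2 holds for (1), and for Gaussian noise plus any fraction of bounded symmetric outliers. It implies that $\mathbb E\xi^4$ and the two quantities
$$\mathcal I=\|s\|_f^2,\qquad \mathcal J=\int_0^\infty\big(f\,(s'')^2\big)^{1/5}dx$$
are finite. Here $\mathcal I$ is the Fisher information. Both assumptions are in force throughout.

**Theorem 1 (Risk formula).** *Fix $K$ and $b$. Uniformly over all $\zeta_k\in[0,\infty]$ and $|\eta_k|\le b$, the iterates are well defined with probability tending to one, and*
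$$\|X_K-X_\star-\mathcal P\psi_K(N)\|_{\rm F}=o_P(\sqrt d),\qquad \frac{\|X_K-X_\star\|_{\rm F}^2}{d}=\mathcal R(\Theta)+o_P(1).$$

The proof applies to any rank-$r$ start within $o_P(\sqrt d)$ of the truncated SVD. Since $\sigma_{r+1}(Y)/\sigma_r(Y)\to0$, this includes the subspace iteration mentioned above.

Let $\mathcal L_K$ be the set of odd, continuous, piecewise affine functions with at most $K$ knots in $(0,\infty)$, and let
$$\mathcal E_K=\inf_{\psi\in\mathcal L_K}\|s-\psi\|_f^2.$$

**Theorem 2 (Optimal network).** *Every $\Theta$ satisfies $\mathcal R(\Theta)=1/\mathcal I+\|\psi_K-s/\mathcal I\|_f^2$. Over all parameters of depth $K$,*
$$\inf_\Theta\mathcal R(\Theta)=\frac1{\mathcal I-\mathcal E_K}=\frac1{\mathcal I}+\frac{\mathcal J^5+o(1)}{360\,\mathcal I^2K^4}\qquad(K\to\infty).\tag{3}$$
*If $f$ is not Gaussian and $\Theta_K$ is optimal up to $o(K^{-4})$, then the empirical distribution of its thresholds converges to the density $(f\,(s'')^2)^{1/5}/\mathcal J$ on $(0,\infty)$.*

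Thus the optimal thresholds neither decay to zero nor settle at one Huber parameter. They spread over the region where the score bends.

Define $\widetilde{\mathcal E}_K$ like $\mathcal E_K$, but over all piecewise affine functions on $\mathbb R$ with at most $2K$ breakpoints. These need not be odd or continuous.

**Theorem 3 (No thresholding method does better).** *Fix $K$ and $v<1/(\mathcal I-\widetilde{\mathcal E}_K)$, and let $\mu q\log n=o(n)$. There are $p,C>0$ such that the following holds for large $n$. For every thresholding method $\widehat X$ of order $(K,q)$, some $2\mu$-incoherent rank-$r$ matrix $X$ with $\|X-X_\star\|_{\rm F}\le C\sqrt d$ satisfies*
$$\mathbb P\big(\|\widehat X(X+N)-X\|_{\rm F}^2\ge vd\big)\ge p.$$
*Moreover, $1/(\mathcal I-\widetilde{\mathcal E}_K)$ has the same expansion as (3).*

For $K=0$ the bound equals $\mathbb E\xi^2$, the risk of plain PCA. So $o(n/(\mu\log n))$ adaptive products with $Y$ cannot improve on PCA, however far the noise is from Gaussian.

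All proofs are in Appendix A.

**Technical innovation.** The main difficulty lies in Theorem 3. Exact answers to adaptive queries carry unboundedly many bits, and non-Gaussian noise has no rotational invariance. We show that the answers confine the noise to a polytope, and we construct vector fields on it that move the score while fixing every answer. A variance inequality of Bogoliubov–Mermin type [18] turns these fields into a loss of Fisher information. A count of polynomial sign patterns handles the adaptivity.

## 3 Parameter learning

**Training.** Let $\widehat\Theta$ minimize $\|X_K-X_\star\|_{\rm F}^2$ on a *single* training pair, subject to $|\eta_k|\le b$. By the uniformity in Theorem 1, $\mathcal R(\widehat\Theta)$ converges to the constrained minimum of $\mathcal R$. That minimum tends to the infimum in (3) as $b\to\infty$.

The same parameters have the same normalized limiting error on large instances of any other size, rank and spectrum, provided $f$ is unchanged. This is a noisy counterpart of the transfer across sizes observed in [1].

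**Training without labels.** Evaluate (2) with the empirical law of the entries of $Y-X_0$ in place of $f$. Since $\|X_0-X_\star\|_{\rm F}=o_P(n)$, this law converges to $f$ in quadratic Wasserstein distance. Hence $h(\zeta)$ and $\langle c_\zeta,c_{\zeta'}\rangle_f$ are estimated uniformly, and minimizing the plug-in risk gives the same limit.

**Step sizes.** For $\xi_0\sim\mathcal N(0,1)$, put $h_0(a)=\mathbb P(|\xi_0|\le a)$ and $m(a)=\mathbb E(|\xi_0|-a)_+$. Let $a_\alpha$ solve Huber's equation $(1-\alpha)m(a)=\alpha a$.

**Theorem 4 (Short and long steps).** *Let $\mathcal R_{\rm short}$ be the infimum of $\mathcal R$ over all depths, all thresholds and all $\eta_k\in[0,1]$.*

1. *$\mathcal R_{\rm short}>1/\mathcal I$ unless $s$ is nondecreasing and concave on $(0,\infty)$.*
2. *In example (1),*
$$\liminf_{\lambda\to\infty}\mathcal R_{\rm short}\ge\frac1{(1-\alpha)h_0(a_\alpha)},\qquad \limsup_{\lambda\to\infty}\frac1{\mathcal I}\le\frac1{1-\alpha}.$$
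3. *Every influence function of depth $K$ is produced by at most $K+2$ layers whose steps are all positive, with all but two smaller than $1$.*

A tail of identical layers with $\zeta>0$ and $0<\eta\le1$ erases the gain. By (2), it drives $\psi_k$ to the Huber influence function $c_\zeta/h(\zeta)$.

## 4 Numerical illustration

The table evaluates the two bounds in Theorem 4(2). No simulation is involved.

| Outlier fraction $\alpha$ | 0.1 | 0.3 | 0.6 |
|---|---|---|---|
| Risk with steps in $[0,1]$, at least | 1.49 | 2.82 | 9.47 |
| Risk of a deep trained network, at most | 1.11 | 1.43 | 2.50 |

The ratio of the rows is $1/h_0(a_\alpha)$, which diverges as $\alpha\to1$.

## 5 Conclusion and future work

Under noise, training LRPCA amounts to free-knot spline approximation of the score. Two scalars per layer already give the best asymptotic trade-off between accuracy and the number of thresholding steps. Asymmetric noise, signals with $\sigma_r\asymp\sqrt n$, and rank proportional to $n$ remain open.

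## A Proofs

**More notation.** We index matrix entries by $e$ and regard $\mathcal P$ as an $n^2\times n^2$ matrix. Its diagonal entries $\ell_e$ satisfy
$$\sum_e\ell_e=d,\qquad \ell_e\le\nu:=2\mu r/n.$$
For an interval $A$, let $\mathcal J(A)=\int_A(f\,(s'')^2)^{1/5}$. Constants $C$ do not depend on $n$.

### A.1 Proofs of Theorems 2–4

We first state two supporting results. They are proved in Sections A.4 and A.5, and Theorem 1 is proved in Section A.3.

**Lemma 5 (Spline approximation).** *As $m\to\infty$, uniformly over piecewise affine $\psi$ with at most $m$ breakpoints in an interval $A$,*
$$\int_A(s-\psi)^2f\ge\frac{\mathcal J(A)^5-o(1)}{720\,m^4}.\tag{4}$$
*Moreover, $K^4\mathcal E_K$ and $K^4\widetilde{\mathcal E}_K$ both tend to $\mathcal J^5/360$.*

**Theorem 6 (Information bound).** *Fix $K$ and let $\mu q\log n=o(n)$. Run a deterministic method of order $(K,q)$ on $X+N$, where $X$ is any fixed matrix. Let $\mathcal A$ be the $\sigma$-field of its answers. Uniformly in $X$ and in the method,*
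$$\mathbb E\,\big\|\mathbb E[\mathcal Ps(N)\mid\mathcal A]\big\|_{\rm F}^2\le(\mathcal I-\widetilde{\mathcal E}_K+o(1))\,d.$$

**Proof of Theorem 2.** Integration by parts gives $\langle c_\zeta,s\rangle_f=h(\zeta)$. By (2), $\psi_K\in\mathcal L_K$ and $\langle\psi_K,s\rangle_f=1$. Expanding the square gives the first identity.

Conversely, every $\psi\in\mathcal L_K$ with $\langle\psi,s\rangle_f=1$ can be written as
$$\psi=w_0c_\infty+\sum_{k=1}^Kw_k\frac{c_{\zeta_k}}{h(\zeta_k)},\qquad\sum_{k=0}^Kw_k=1.\tag{5}$$
After an arbitrarily small perturbation preserving the total, the partial sums $\pi_k=w_0+\dots+w_k$ are nonzero. With $\eta_k=w_k/(\pi_kh(\zeta_k))$, recursion (2) becomes
$$\pi_k\psi_k=\pi_{k-1}\psi_{k-1}+w_kc_{\zeta_k}/h(\zeta_k),\tag{6}$$
so $\psi_K=\psi$. For any such normalized $\psi$,
$$\min_t\|s-t\psi\|_f^2=\mathcal I-\|\psi\|_f^{-2}.\tag{7}$$
Taking the infimum gives $\inf\mathcal R=1/(\mathcal I-\mathcal E_K)$. Lemma 5 then gives (3).

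If $f$ is not Gaussian, then $\mathcal J>0$. For nearly optimal $\Theta_K$, (7) provides a multiple of $\psi_K$ at squared distance $\mathcal E_K+o(K^{-4})$ from $s$. Suppose that, along a subsequence, the fraction of thresholds in $[0,x]$ tends to $\theta$. Applying (4) on $[0,x]$ and on $(x,\infty)$ yields, with $0/0=0$,
$$\frac{\mathcal J([0,x])^5}{\theta^4}+\frac{\mathcal J((x,\infty))^5}{(1-\theta)^4}\le\mathcal J^5 .$$
The equality case of Hölder's inequality forces $\theta=\mathcal J([0,x])/\mathcal J$. ∎

**Proof of Theorem 3.** We use the van Trees argument [19]. Let $A_1,A_2\in\mathbb R^{n\times r}$ have independent entries with density $M^{-1}\cos^2(\pi t/2M)$ on $[-M,M]$. This density has Fisher information $\pi^2/M^2$. Put
$$\widetilde U=U+A_1\Sigma^{-1},\qquad\widetilde V=V+A_2\Sigma^{-1},\qquad X=\widetilde U\Sigma\widetilde V^\top .$$
Each $A_i\Sigma^{-1}$ has Frobenius norm $o(1)$ and rows of norm $o(n^{-1/2})$. For large $n$, $X$ therefore has rank $r$, is $2\mu$-incoherent, and lies within $3M\sqrt d$ of $X_\star$. Project $\widehat X$ onto this ball, which can only reduce its error.

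Let $\Gamma_i$ be the gradient in $A_i$ of the joint log-density of $(Y,A_1,A_2)$. Apart from the prior terms, $\Gamma_1=s(N)\widetilde V$ and $\Gamma_2=s(N)^\top\widetilde U$. Integration by parts in $A_1$ and $A_2$ gives
$$\mathbb E\langle\widehat X-X,\ \Gamma_1V^\top+U\Gamma_2^\top\rangle=n\,\mathbb E\operatorname{tr}(\widetilde V^\top V+\widetilde U^\top U)=2nr\ge d.$$

The matrix $\Gamma_1V^\top+U\Gamma_2^\top$ differs from $\mathcal Ps(N)$ by three kinds of terms:

- $Ps(N)Q$, with $L^2$ norm $r\sqrt{\mathcal I}=o(\sqrt d)$;
- the terms containing $A_i\Sigma^{-1}$, with $L^2$ norm $o(\sqrt n)$;
- the prior terms, with $L^2$ norm at most $2\pi\sqrt d/M$.

Given $A_1$, $A_2$ and the seed, $\widehat X-X$ is $\mathcal A$-measurable. Theorem 6 and Cauchy–Schwarz yield
$$\mathbb E\|\widehat X-X\|_{\rm F}^2\ge d\Big(\sqrt{\mathcal I-\widetilde{\mathcal E}_K}+2\pi/M+o(1)\Big)^{-2}.$$
For large $M$, this is at least $v'd$ with $v'>v$. The loss never exceeds $36M^2d$, so it is at least $vd$ with probability bounded away from zero. The same then holds for some fixed $(A_1,A_2)$. The expansion in $K$ follows from Lemma 5. ∎

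**Proof of Theorem 4.** With steps in $[0,1]$, (2) gives
$$\psi_K=\sum_{k=0}^Kt_kc_{\zeta_k},\qquad \zeta_0=\infty,\quad t_k\ge0,\quad\sum_kt_kh(\zeta_k)=1.\tag{8}$$
Such functions are nondecreasing and concave on $(0,\infty)$. If $\mathcal R_{\rm short}=1/\mathcal I$, then by Theorem 2 a sequence of them converges almost everywhere to the continuous function $s/\mathcal I$. This proves part 1.

Part 2 adapts Huber's argument [12]. Since $\mathbb E\,\xi_0c_\zeta(\xi_0)=h_0(\zeta)$,
$$\mathbb E\,c_\zeta(\xi_0)c_a(\xi_0)\ge h_0(\zeta)-\zeta m(a),$$
with equality at $\zeta=a$. Fix $a>a_\alpha$. For large $\lambda$ and $\zeta\le\sqrt\lambda$,
$$\langle c_\zeta,c_a\rangle_f\ge(1-\alpha)h_0(\zeta)+\zeta\big[\alpha a\,\mathbb P(|\xi_0|\ge\lambda^{-1/2})-(1-\alpha)m(a)\big].$$
The bracket is bounded below by a positive constant, while $h(\zeta)\le(1-\alpha)h_0(\zeta)+\zeta/\lambda$. Hence $\langle c_\zeta,c_a\rangle_f\ge h(\zeta)$. This also holds for $\zeta>\sqrt\lambda$, because the left side increases in $\zeta$ and exceeds $1$ at $\sqrt\lambda$.

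By (8), $\langle\psi_K,c_a\rangle_f\ge1$. Therefore
$$1/\mathcal R_{\rm short}\le\|c_a\|_f^2\le(1-\alpha)\big(h_0(a)-am(a)\big)+\alpha a^2 .$$
Letting $a\downarrow a_\alpha$ gives the first bound. Fatou's lemma applied to $(f')^2/f$ gives $\liminf\mathcal I\ge1-\alpha$.

For part 3, write the target as in (5), and run (6) from a large initial weight $\pi_0=M$ in four stages:

1. Add the terms with $w_k>0$, $k\ge1$.
2. Add the multiple of $c_\infty$ that brings the partial sum to $-M$.
3. Add the terms with $w_k<0$, $k\ge1$.
4. Add the multiple of $c_\infty$ that brings the partial sum to $1$.

The total coefficient of $c_\infty$ is then $w_0$. Each added weight has the sign of the new partial sum, so every step is positive. The steps in stages 1 and 3 are $O(1/M)$. ∎

### A.2 Auxiliary lemmata

Besides the Lévy, Hoeffding and matrix Bernstein inequalities, we use three published facts.

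- **(F1)** For i.i.d. centered entries, $\mathbb E\|N\|_2\le C\sqrt n\,(\mathbb E\xi^4)^{1/4}$ [20].
- **(F2)** If $x$ has independent centered coordinates bounded by $1$ and $M\succeq0$, then $x^\top Mx\le2\operatorname{tr}M+3t\|M\|_2$ with probability at least $1-e^{-t}$ [21].
- **(F3)** Any $m$ real polynomials of degree at most $D$ in $p$ variables realize at most $(CmD)^p$ sign patterns in $\{-,0,+\}^m$ [22].

**Lemma 7.** *If $E$ has independent symmetric entries, then for every seminorm,*
$$\mathbb P\big(\sup_\zeta\|c_\zeta(E)\|>t\big)\le2\,\mathbb P(\|E\|>t).$$

*Proof.* Condition on the moduli of the entries and list them in increasing order. Clipping multiplies them by a nonincreasing sequence in $[0,1]$. By summation by parts, $c_\zeta(E)$ is a convex combination of zero and the partial sums of $E$ in this order. Apply Lévy's maximal inequality to the independent signs. ∎

**Lemma 8.** *Let $t_n=(n/(\mu r\log n))^{1/4}$ and $N'=c_{t_n}(N)$. Let $\mathcal M_\zeta$ multiply entry $e$ by $\mathbf 1\{|N_e|\le\zeta\}$. Uniformly in $\zeta,\zeta'\in[0,\infty]$:*

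1. *$\|c_\zeta(N)\|_2=O_P(\sqrt n)$ and $\|Pc_\zeta(N)Q\|_{\rm F}=o_P(\sqrt d)$.*
2. *$\|\mathcal Pc_\zeta(N')\|_\infty=o_P(1)$ and $\|\mathcal P(c_\zeta(N)-c_\zeta(N'))\|_{\rm F}=o_P(\sqrt d)$.*
3. *$\|\mathcal P\mathcal M_\zeta\mathcal P-h(\zeta)\mathcal P\|_2=o_P(1)$.*
4. *$d^{-1}\langle\mathcal Pc_\zeta(N),\mathcal Pc_{\zeta'}(N)\rangle=\langle c_\zeta,c_{\zeta'}\rangle_f+o_P(1)$.*

*Proof.* (1) Combine Lemma 7 with (F1) and with $\mathbb E\|PNQ\|_{\rm F}^2=r^2\mathbb E\xi^2=o(d)$.

(2) Hoeffding's inequality gives $\|\mathcal PN'\|_\infty=O_P(t_n\sqrt{\nu\log n})=o_P(1)$. Also,
$$c_\zeta(N)-c_\zeta(N')=c_{(\zeta-t_n)_+}(N-N'),\qquad\mathbb E\|\mathcal P(N-N')\|_{\rm F}^2=d\,\mathbb E\,\mathcal S_{t_n}(\xi)^2=o(d).$$
Apply Lemma 7 to $N'$ and to $N-N'$.

(3) For fixed $\zeta$, this is the sampling estimate of [23]. The operator is a sum of independent centered terms whose norms and total variance are at most $\nu$. Matrix Bernstein applies because $\nu\log n\to0$. Uniformity follows because $\mathcal M_\zeta$ is monotone in $\zeta$ and $h$ is continuous on $[0,\infty]$.

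(4) For a fixed odd Lipschitz $g$, the quadratic form $\|\mathcal Pg(N)\|_{\rm F}^2$ has mean $d\|g\|_f^2$ and variance $O(d)$. Polarization proves the claim on any finite grid. Choose $0=a_0<\dots<a_m=\infty$ so that $g_i=c_{a_{i+1}}-c_{a_i}$ satisfies $\|g_i\|_f\le\varepsilon$. For $\zeta\in[a_i,a_{i+1}]$,
$$c_\zeta(N)-c_{a_i}(N)=c_{\zeta-a_i}(g_i(N)).$$
By Lemma 7, with probability tending to one, the projections of all these differences have norm at most $2\varepsilon\sqrt d$. Let $\varepsilon\to0$. ∎

### A.3 Proof of the risk formula

**Proof of Theorem 1.** All estimates hold in probability, uniformly in $\Theta$. Write $M\simeq M'$ if $\|M-M'\|_{\rm F}=o_P(\sqrt d)$. Each $\psi_k$ is a combination of functions $c_\zeta$ whose coefficients have absolute sum at most $(1+2b)^k$. So Lemma 8 applies to it termwise. By part 4 of that lemma, it suffices to show
$$\Delta_k:=X_k-X_\star\simeq\mathcal P\psi_k(N).$$

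Suppose $X=X_\star+\Delta$ has rank at most $r$ and $\|\Delta\|_{\rm F}=O_P(\sqrt d)$. Then $X$ has rank $r$, and $\|X^\dagger\|_2\le2/\sigma_r$. Put $P_X=XX^\dagger$ and $Q_X=X^\dagger X$. We have $\|P_X-P\|_{\rm F}=\sqrt2\,\|(I-P)\Delta X^\dagger\|_{\rm F}$, and similarly for $Q_X$. Hence
$$\|P_X-P\|_{\rm F}+\|Q_X-Q\|_{\rm F}=o_P(1).\tag{9}$$

**Base case.** The matrix $\Delta_0$ has rank at most $2r$, and $\|\Delta_0\|_2\le2\|N\|_2$. Thus $\|\Delta_0\|_{\rm F}=O_P(\sqrt d)$. The residual $E=N-\Delta_0$ satisfies $P_{X_0}E=EQ_{X_0}=0$ and $\|E\|_2\le\|N\|_2$. So (9) gives $\mathcal PE\simeq0$. In addition,
$$\Delta_0-\mathcal P\Delta_0=(I-P)\Delta_0X_0^\dagger\Delta_0(I-Q)\simeq0.$$
Therefore $\Delta_0\simeq\mathcal PN$.

**Induction step.** Write $X,\Delta,\psi$ for the objects at layer $k-1$, and $\zeta,\eta,G$ for those at layer $k$. Multiplying the two factor updates gives
$$X_k=X+\eta(P_XG+GQ_X)+\eta^2GX^\dagger G.$$
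Since $\|G-c_\zeta(N)\|_{\rm F}\le\|\Delta\|_{\rm F}$, both $\|G\|_2$ and $\|GQ_X\|_{\rm F}$ are $O_P(\sqrt d)$. The quadratic term is thus $O_P(d/\sigma_r)$, and (9) yields
$$\Delta_k\simeq\Delta+\eta(\mathcal PG+PGQ).\tag{10}$$

Put $D=\mathcal P\psi(N')$. By Lemma 8(2), $D\simeq\Delta$ and $u:=\|D\|_\infty=o_P(1)$. Hence
$$G\simeq c_\zeta(N-D)=c_\zeta(N)-\Gamma\circ D,$$
where the difference quotients satisfy
$$\mathbf 1\{|N_e|\le\zeta-u\}\le\Gamma_e\le\mathbf 1\{|N_e|\le\zeta+u\}.$$
On $T$, the symmetric operator $M\mapsto\mathcal P(\Gamma\circ M)$ therefore lies between $\mathcal P\mathcal M_{\zeta-u}\mathcal P$ and $\mathcal P\mathcal M_{\zeta+u}\mathcal P$. Lemma 8(3) and the uniform continuity of $h$ give $\mathcal P(\Gamma\circ D)\simeq h(\zeta)D$. Consequently,
$$\mathcal PG\simeq\mathcal P\big(c_\zeta(N)-h(\zeta)\psi(N)\big).$$
Lemma 8(1) now gives $PGQ=P(\mathcal PG)Q\simeq0$. Substitution in (10) produces recursion (2). ∎

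### A.4 Proof of spline approximation

**Proof of Lemma 5.** We adapt the classical argument [17] to a weight on an unbounded domain.

**Lower bound.** Suppose $|s''|\ge c$ on an interval, which we translate to $[0,l]$. Let $p(x)=x^2(l-x)^2$. For affine $\psi$,
$$\Big|\int_0^l(s-\psi)p''\Big|=\Big|\int_0^ls''p\Big|\ge\frac{cl^5}{30},\qquad\int_0^l(p'')^2=\frac{4l^5}5 .$$
Cauchy–Schwarz gives $\int_0^l(s-\psi)^2\ge c^2l^5/720$.

Cut a compact subinterval of $A$ into $M$ equal parts, and refine by the breakpoints of $\psi$. This gives at most $m+M$ pieces, of lengths $l_i$. Let $a_i$ be the value of $\min f\cdot\min(s'')^2$ on the part containing piece $i$. By Hölder's inequality,
$$720\int_A(s-\psi)^2f\ge\sum_ia_il_i^5\ge\frac{(\sum_ia_i^{1/5}l_i)^5}{(m+M)^4}.$$
The numerator does not depend on $\psi$. Let $m\to\infty$, then $M\to\infty$, and then exhaust $A$. This proves (4). Taking $A=\mathbb R$ and $m=2K$ gives $\liminf K^4\widetilde{\mathcal E}_K\ge\mathcal J^5/360$.

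**Upper bound.** Fix $\Lambda,\varepsilon>0$ and $\theta\in(0,1)$. Put $m_1=\lfloor\theta K\rfloor$ and $m_2=K-m_1$. Let $\rho$ be the probability density on $[0,\Lambda]$ proportional to $(f(s'')^2)^{1/5}+\varepsilon$, and let $x_i$ be its $(i/m_1)$-quantile. Interpolate linearly between the values
$$s(x_i)-\frac{s''(x_i)}{12\,m_1^2\rho(x_i)^2}$$
at the interior nodes and the values of $s$ at $0$ and $\Lambda$.

The two end intervals contribute $O(K^{-5})$. On every other interval, of length $l_i$, Taylor's formula gives, uniformly,
$$s-\psi=\tfrac12s''(x_i)\big[(x-x_i)(x-x_{i+1})+l_i^2/6\big]+o(K^{-2}).$$
The squared bracket integrates to $l_i^5/180$. Hence
$$\int_0^\Lambda(s-\psi)^2f=\frac{\int_0^\Lambda f(s'')^2\rho^{-4}+o(1)}{720\,m_1^4}\le\frac{(\mathcal J+\varepsilon\Lambda)^5+o(1)}{720\,m_1^4}.$$

On $[\Lambda,\infty)$, interpolate $s$ at $y_i=\Lambda(m_2/i)^{5/\delta}$ for $1\le i\le m_2$, and use the tangent line beyond $y_1$. Here $y_i/y_{i+1}\le C$ and $y_i-y_{i+1}\le Cy_i/i$. Since $s''$ is bounded, each piece, including the unbounded one, contributes at most
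$$Cy_i^{-\delta}i^{-5}=C\Lambda^{-\delta}m_2^{-5}.$$
The tail therefore contributes at most $C\Lambda^{-\delta}m_2^{-4}$, with $C$ independent of $\Lambda$.

The odd extension of $\psi$ lies in $\mathcal L_K$. Let $K\to\infty$, $\varepsilon\to0$, $\Lambda\to\infty$ and $\theta\to1$, in that order. We obtain $\limsup K^4\mathcal E_K\le\mathcal J^5/360$. Since $\widetilde{\mathcal E}_K\le\mathcal E_K$, both limits follow. ∎

### A.5 Proof of the information bound

**Proof of Theorem 6.** We may assume that the method uses exactly $K$ thresholdings and $q\ge1$ products. Fix $\varepsilon>0$. Constants may depend on $f$, $K$ and $\varepsilon$.

**Step 1: a finite family of test functions.** A uniform grid on $[-\Lambda,\Lambda]$ cuts $\mathbb R$ into finitely many half-open *bins*, two of them unbounded. A *type* is a list of $2K$ bins. Its *cells* are the components left when the closures of these bins are removed from $(-\Lambda,\Lambda)$. There are at most $2K+1$ cells.

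On a cell $J$, let $p_J$ be the best affine approximation of $s$ in $L^2(f)$. The residual is orthogonal to affine functions, so it has at least two zeros in $J$. The interpolation error formula then gives
$$|s(x)-p_J(x)|\le\tfrac12\|s''\|_\infty(|x|+\Lambda)^2\qquad(x\in\mathbb R).$$
Extend the $p_J$ across the gaps to obtain a function with at most $2K$ breakpoints. Its squared error off the cells is at most $\varepsilon/2$ if we take $\Lambda$ large and then the mesh small, because $\mathbb E\xi^4<\infty$. For every type, therefore,
$$\sum_J\int_J(s-p_J)^2f\ge\widetilde{\mathcal E}_K-\varepsilon/2.$$

On each cell, approximate $s-p_J$ in $L^2(f)$ by a smooth compactly supported function that is still orthogonal to $1$ and $x$. Let $g$ be the sum of these functions, and put
$$\tau(x)=-\frac1{f(x)}\int_{-\infty}^xgf,\qquad\gamma=2s'\tau-s'\tau^2-(\tau')^2 .$$
Then $\tau$ is compactly supported in the cells, $\int_J\tau f=0$ on each cell, and $g=s\tau-\tau'$. Integration by parts gives
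$$\langle s,g\rangle_f=\mathbb E\,s'\tau,\qquad\|g\|_f^2=\mathbb E[s'\tau^2+(\tau')^2].$$
For a sufficiently good approximation,
$$\mathbb E\gamma(\xi)=2\langle s,g\rangle_f-\|g\|_f^2\ge\widetilde{\mathcal E}_K-\varepsilon.\tag{11}$$

In each cell choose a closed subinterval, its *core*, whose interior contains the support of $\tau$ in that cell. Choose a function $\omega$ that is smooth on each closed cell, positive inside the cells, zero elsewhere, and equal to $1$ on the cores. Then
$$\omega\tau=\tau,\qquad\omega\tau'=\tau',\qquad\omega'\tau=0.\tag{12}$$
There are finitely many types, so these functions, and the derivatives used below, are uniformly bounded on the cells.

**Step 2: the conditional law.** Thresholding $Y-Z$ at level $\zeta$ acts on $N_e$ as a piecewise affine function. Its slopes are $1,0,1$ and its breakpoints are $(Z-X)_e\pm\zeta$. At each thresholding, additionally reveal which piece contains each $N_e$.

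A product then reveals $n$ linear functionals of $N$. Their coefficient matrices have the form $M\circ(\mathbf e_iv^\top)$ or $M\circ(v\mathbf e_i^\top)$, where $M$ is a known matrix of slopes and $v$ is the query vector.

At the end, the bins of its $2K$ breakpoints assign a type to each entry $e$, and hence functions $\tau_e,\omega_e,\gamma_e$. Call $e$ *free* if $N_e$ lies in a cell $J_e$ of that type. Reveal which entries are free, their cells, and the values of all other entries. Let $\mathcal F\supseteq\mathcal A$ be the resulting $\sigma$-field.

Each revelation either selects a box from a finite partition or fixes the value of a linear map. In both cases the partition or map is determined by earlier information. By successive disintegration, the vector $x$ of free entries has conditional density proportional to $\prod_ef(x_e)$ with respect to Lebesgue measure on a bounded polytope
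$$\Pi=(x^0+W^\perp)\cap\prod_eJ_e.$$
Here $W$ is the span of the $nq$ coefficient matrices, restricted to the free entries.

**Step 3: a vector field on the polytope.** Fix $\mathcal F$ and a unit matrix $B\in T$, and let $F=\langle B,s(N)\rangle$. In this step, vectors are indexed by the free entries, and products of vectors are entrywise.

On the open box $\prod_eJ_e$, let $\Omega=\operatorname{diag}(\omega_e(x_e))$, and let $H$ be the orthogonal projection onto $\Omega W$. Define
$$z=H(\tau B),\qquad u=(I-H)(\tau B),\qquad w=\Omega u=\tau B-\omega z.$$
The field $w$ takes values in $W^\perp$, so it is tangent to $\Pi$.

Let $E_e$ be the projection onto coordinate $e$. Differentiating $H$ gives
$$\omega_e\partial_eH=\omega_e'\big[(I-H)E_eH+HE_e(I-H)\big].\tag{13}$$
By (12), $\omega'u=-\omega'z$. The Jacobian of $w$ therefore satisfies
$$\begin{aligned}
\Omega^{-1}(\nabla w)\Omega&=\operatorname{diag}(\omega'u)+(I-H)\operatorname{diag}(\tau'B-\omega'z)-H\operatorname{diag}(\omega'u)\\
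&=(I-H)\operatorname{diag}(\tau'B-2\omega'z).
\end{aligned}$$
Since the trace is invariant under conjugation,
$$\operatorname{tr}\big((\nabla w)^2\big)\le\|\tau'B-2\omega'z\|^2.\tag{14}$$
The range of $\nabla w$ lies in $W^\perp$. Hence this trace, and the divergence of $w$, are the same in the box and along $\Pi$.

For a tangent field $y$, put $\mathcal Dy=\langle s(x),y\rangle-\operatorname{div}y$. We use the integration by parts formula
$$\mathbb E[\varphi\,\mathcal Dy\mid\mathcal F]=\mathbb E[y\cdot\nabla\varphi\mid\mathcal F]\tag{15}$$
for $y=w$ with $\varphi\in\{1,F,\mathcal Dw\}$, and for $y=(w\cdot\nabla)w$ with $\varphi=1$.

To justify (15), note that by (13), $u$ stays bounded under up to two of the operators $\omega_e\partial_e$. In each case, therefore, $\varphi$, $y\cdot\nabla\varphi$ and $\operatorname{div}y$ are bounded, and $y_e=O(\omega_e)$. Shrink each $J_e$ by $t$ at both ends and apply the divergence theorem. The boundary flux is $O(t)$, so (15) follows as $t\to0$.

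Direct differentiation gives
$$w\cdot\nabla(\mathcal Dw)=\sum_es'(x_e)w_e^2+\operatorname{tr}\big((\nabla w)^2\big)+\mathcal D\big((w\cdot\nabla)w\big).$$
Since $\mathcal Dw$ has conditional mean zero, (14) and (15) imply
$$\begin{aligned}
\operatorname{Var}(F\mid\mathcal F)&\ge\mathbb E\big[2F\,\mathcal Dw-(\mathcal Dw)^2\mid\mathcal F\big]\\
&\ge\mathbb E\big[2\langle s'B,w\rangle-\langle s',w^2\rangle-\|\tau'B-2\omega'z\|^2\mid\mathcal F\big]\\
&\ge\mathbb E\Big[\sum_eB_e^2\gamma_e(N_e)-C\|z\|\;\Big|\;\mathcal F\Big].
\end{aligned}$$
The last line uses $w=\tau B-\omega z$ and $\|z\|\le C$.

Extend $H$ by zero to all entries, and let $\boldsymbol\tau=(\tau_e(N_e))_e$. As $B$ ranges over an orthonormal basis of $T$, the quantities $\|z\|^2$ sum to $\boldsymbol\tau^\top(H\circ\mathcal P)\boldsymbol\tau$. Also, $\mathbb E\|\mathcal Ps(N)\|_{\rm F}^2=\mathcal Id$. Summing the variance bound and applying Cauchy–Schwarz gives
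$$\mathcal Id-\mathbb E\big\|\mathbb E[\mathcal Ps(N)\mid\mathcal F]\big\|_{\rm F}^2\ge\mathbb E\,\mathfrak R_1-C\sqrt{d\,\mathbb E\,\mathfrak R_2},\tag{16}$$
where
$$\mathfrak R_1=\sum_e\ell_e\gamma_e(N_e),\qquad\mathfrak R_2=\boldsymbol\tau^\top(H\circ\mathcal P)\boldsymbol\tau .$$

**Step 4: removing adaptivity.** Call the array of all $n^2$ types a *pattern*. Write each $Z$ as a product of two factors with $q$ columns. The pattern is then determined by the signs of $O(n^2)$ quadratic polynomials in $K(2nq+1)$ variables. By (F3), there are $\exp(O(nq\log n))$ possible patterns.

Put $t=C_1nq\log n$ with $C_1$ large. Then $\nu t=O(\mu rq\log n)=o(d)$.

**Bound of $\mathfrak R_1$.** For a fixed pattern, the summands are independent, and $\sum_e\ell_e^2\le\nu d$. By (11), Hoeffding's inequality and a union bound, with probability tending to one,
$$\mathfrak R_1\ge(\widetilde{\mathcal E}_K-\varepsilon)d-C\sqrt{\nu dt}=(\widetilde{\mathcal E}_K-\varepsilon-o(1))d$$
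for all patterns simultaneously.

**Bound of $\mathfrak R_2$.** Fix a pattern. For each entry, condition on the core containing $N_e$, or on the value of $N_e$ if it lies in no core. This fixes the free entries, their cells and slopes, and $\Omega$. The coordinates of $\boldsymbol\tau$ remain independent and bounded. They are centered because $\int_J\tau f=0$ on every cell.

We next count the possible matrices $H$. Fix the matrix and the side used in each product, for which there are at most $(2K+2)^q$ choices. The $nq$ vectors spanning $\Omega W$ are then linear in the $nq$ coordinates of the query vectors. Fix also which of them form a basis, for which there are at most $2^{nq}$ choices. Each entry of $H$ is now a ratio of polynomials of degree at most $2nq$, with a positive Gram determinant as denominator.

Round the entries of $H$ down to multiples of $n^{-4}$. The result is determined by the signs of $O(n^8)$ polynomials. By (F3), the possible matrices $H$ fall into $\exp(O(nq\log n))$ classes with equal rounding. Within a class, $\mathfrak R_2$ varies by $O(1)$.

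Choose one projection $H$ from each class. The Schur product theorem gives
$$0\preceq H\circ\mathcal P\preceq I\circ\mathcal P\preceq\nu I,\qquad\operatorname{tr}(H\circ\mathcal P)\le\nu\operatorname{tr}H\le\nu nq.$$
Apply (F2), and take a union bound over classes and then over patterns. With probability tending to one,
$$\mathfrak R_2\le C\nu(nq+t)+O(1)=o(d)$$
for all patterns and all query vectors. This includes those that the method actually chooses.

Both $|\mathfrak R_1|$ and $\mathfrak R_2$ are always $O(d)$, so the exceptional events contribute $o(d)$ to their expectations. None of the estimates depends on $X$ or on the method. Hence (16) gives
$$\mathbb E\big\|\mathbb E[\mathcal Ps(N)\mid\mathcal F]\big\|_{\rm F}^2\le(\mathcal I-\widetilde{\mathcal E}_K+\varepsilon+o(1))\,d.$$
By Jensen's inequality, the same bound holds for $\mathcal A\subseteq\mathcal F$. Since $\varepsilon$ was arbitrary, the theorem follows. ∎
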